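# Limits of cutting planes from extended LP formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bodur, Dash and Günlük showed that every 0-1 mixed-integer set has an extended LP formulation, possibly of exponential size, on which one round of split cuts gives the integer hull. They asked for general constructions that are cheap and still strengthen the cuts. We prove two worst-case limits for formulations that are chosen before the objective function.

First, continuous auxiliary variables may fail to save even one round. For every $r\ge1$ we give polynomially solvable pure 0-1 sets in $N$ variables with split rank $r+1$, all of whose extended LP formulations with at most $2^{N^c}$ inequalities also have split rank $r+1$. Here $c>0$ is an absolute constant.

Second, reformulation may fail to beat enumeration. We give a mixed-integer set of polynomial size with $n$ binary variables such that, for every extended LP formulation with at most $4^n$ bits of integer data, some valid inequality needs exact branch-and-cut proofs of $\Omega(2^n)$ bits. The proofs may use arbitrary disjunctions on the integer variables and reuse cuts freely, but may not assume an objective cutoff.

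## 1 Introduction

Adding continuous variables to an integer program can make cutting planes stronger even when it leaves the LP bound unchanged. Bodur, Dash and Günlük [4] call such a reformulation an *extended LP formulation*. They prove that every 0-1 mixed-integer set has one whose first split closure is integral. Their construction lists the vertices of the LP relaxation, so it may be exponentially large, although it is compact for two families of high split rank. They end by asking how to build, for general sets, inexpensive formulations that improve the bounds obtained from standard cuts.

Known lower bounds treat reformulation and cutting separately. The results of Fiorini et al. [11], Rothvoss [19] and Braun and Pokutta [5] cover all extended formulations but allow no cuts. Their mixed-integer versions [6, 20] bound the number of integer variables. Lower bounds for cutting-plane proofs [9, 18] and for general branching [8, 13] concern a fixed formulation. Among these, Dadush and Tiwari [8] obtain the bound $2^n/n$ for branching on a compactly described mixed-integer set. Sheshadri's recent lower bound for Lovász–Schrijver proofs [21] allows extension variables confined to one side of a fixed partition of the variables.

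In this paper we allow both an arbitrary extended LP formulation and cuts, and we first count rounds. For each $r$ we construct pure 0-1 sets that are solved by $r+1$ rounds of split cuts in the original space. After $r$ rounds on any extended LP formulation with at most $2^{N^c}$ inequalities, some objective with coefficients in $\{0,\pm1\}$ still has a gap of $\sqrt N$ (Theorem 3.3). For mixed-integer sets the rank statement holds for polynomially large $r$. One can optimize over all these sets in polynomial time. Hence no general construction of polynomial size can promise to save a round.

We then measure the length of exact proofs, with no limit on their rank. We construct a mixed-integer set with $n$ binary variables on which branch-and-cut proofs need $\Omega(2^n)$ bits, even after a reformulation of exponential size (Theorem 4.5). Complete enumeration matches this up to a polynomial factor. The theorem also allows a limited supply of auxiliary integer variables.

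The obstruction behind the second result is arithmetic. Many settings of the binary variables force a prime into the denominators of the dual multipliers, and different settings force different primes. Counting prime divisors to bound the bit length of a proof is an idea of Alekseev [1]. The main work here is to show that a reformulation cannot remove the primes. For this we adapt the rank method for monotone span programs, which goes back to Razborov and was developed by Pitassi and Robere [17].

Throughout, logarithms are to base 2.

## 2 Preliminaries

Let $P$ be a polytope in variables $(x,y)$ with $0\le x\le 1$, and let $P^{IP}$ be the set of its points with integral $x$. An extended LP formulation of $P$ is a polyhedron $Q$, with additional continuous variables, whose projection is $P$.

### 2.1 Split closures

A *split set* is a set $S=\{0<h<1\}$, where $h$ is an affine function of the integer variables with integer coefficients. The split closure of a convex set $K$ is
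$$\mathcal S(K)=\bigcap_S \operatorname{conv}(K\setminus S),$$
and $\mathcal S^t$ denotes its $t$-th iterate. The *split rank* of $Q$ is the least $t$ such that $\mathcal S^t(Q)$ projects onto $\operatorname{conv}(P^{IP})$. By [4, Theorem 2.1], it is at most the split rank of $P$. For any face $F$ of $K$ we have, as in [7],
$$\operatorname{conv}(K\setminus S)\cap F=\operatorname{conv}(F\setminus S). \tag{1}$$

### 2.2 Branch-and-cut proofs

In Section 4 we allow new integer variables $\xi$ as well as new continuous variables $v$. Let
$$Q=\{(x,y,\xi,v): f_j(x,y,\xi,v)\ge0,\ j=1,\dots,s\},$$
where the $f_j$ are affine with integer coefficients. We call $Q$ a *formulation* of $P^{IP}$ if its points with integral $(x,\xi)$ project onto $P^{IP}$. Let $\langle Q\rangle$ be its encoding length. Then $s<\langle Q\rangle$, and every subdeterminant of its coefficient matrix has absolute value at most $2^{\langle Q\rangle}$.

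A *fiber* of $Q$ is a nonempty polyhedron obtained by fixing $(x,\xi)$ to integers. The *multiplicity* of $Q$ is the largest number of fibers with the same $x$. An extended LP formulation has multiplicity one. Integer variables determined by $x$ do not increase the multiplicity, and each further binary variable at most doubles it.

**Definition 2.1.** *A* proof *of $\ell\ge0$ from $Q$ is a sequence of affine functions $g_1,\dots,g_T=\ell$. Each $g_t$ has a set of fibers, called its scope, and a finite list of nonnegative rational multiplier vectors $(\mu,\lambda)$. The scope of $g_T$ contains every fiber. For every fiber $F$ in the scope of $g_t$, some vector on its list satisfies the following:*

*(i) $\lambda_{t'}>0$ only if $t'<t$ and $F$ is in the scope of $g_{t'}$;*

*(ii) $g_t-\sum_j\mu_jf_j-\sum_{t'}\lambda_{t'}g_{t'}$ involves no continuous variable and is nonnegative on $F$.*

*The* denominator *of the proof is the least common denominator $\Delta$ of all its multipliers.*

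Writing down the multipliers takes at least $\log\Delta$ bits. We charge nothing for the scopes.

A branch-and-cut tree with rational data (see [3]) gives such a proof if its branchings and cuts come from polyhedral disjunctions on the integer variables. The scope of a cut consists of the fibers that satisfy the branching constraints at its node. Its list contains LP dual multipliers for each feasible term of its disjunction. The list of $\ell$ contains dual multipliers for each feasible leaf. Condition (ii) holds because branching and disjunctive inequalities involve only integer variables. In particular, the definition covers Gomory mixed-integer, split, lift-and-project and polyhedral lattice-free cuts of any rank.

**Lemma 2.2.** *Suppose that $\ell$ has integer coefficients and $\ell\ge0$ has a proof with denominator $\Delta$. Then on each fiber, $\ell=\mu_0+\sum_{j=1}^s\mu_jf_j$ for some nonnegative $\mu_0,\dots,\mu_s\in\mathbb Z[1/\Delta]$.*

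*Proof.* Fix the integer variables at their values on the fiber. By induction on $t$, each $g_t$ whose scope contains the fiber equals $\mu_0+\sum_j\mu_jf_j$ as an affine function of the continuous variables, with $\mu_0\ge0$ and nonnegative $\mu_1,\dots,\mu_s\in\mathbb Z[1/\Delta]$. For $g_T=\ell$, setting the continuous variables to zero shows that $\mu_0\in\mathbb Z[1/\Delta]$ as well. □

## 3 Sets whose split rank is not reduced by small formulations

### 3.1 Switching between two polytopes

Let $A$ and $B$ be polytopes in a unit cube with variables $u$, of which $N_1$ are integer. Add binary variables $b_1,\dots,b_r$. Define $P(A,B)$ by the 0-1 bounds together with
$$f(u)+M\sum_{k=1}^r(1-b_k)\ge0\quad\text{for each inequality } f\ge0 \text{ of } A,$$
$$f(u)+Mb_k\ge0\quad\text{for each inequality } f\ge0\text{ of } B\text{ and each } k,$$
where $M$ bounds every $|f|$ on the cube. The face $b=\mathbf 1$ is a copy of $A$. The face given by any other binary $b$ is a copy of $B$.

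**Lemma 3.1.** *If $A$ and $B$ have split rank at most one, then $P=P(A,B)$ has split rank at most $r+1$.*

*Proof.* By (1), the set $\mathcal S(P)$ meets each face with binary $b$ in the integer hull of that face. Now apply the splits $0<b_k<1$ for $k=1,\dots,r$ in turn. By (1) again, the result is the convex hull of the points of $\mathcal S(P)$ with binary $b$, which is $\operatorname{conv}(P^{IP})$. □

This derivation cuts $A$ first and deals with $b$ afterwards. An extended formulation could convexify $b$ at the outset, but we will see that this does not help with inequalities of $A$ that are derived later.

### 3.2 Points that survive $r$ rounds

Assume that all but a fraction $2^{-r-4}$ of the vectors in $\{0,1\}^{N_1}$ extend to points of $B^{IP}$, and that these extensions are unique. Fix $u^*\in A^{IP}$. Let $Q$ be a bounded extended LP formulation of $P(A,B)$, and fix a pre-image in $Q$ of each mixed-integer point. Define
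$$G^0=Q\cap\{b=\mathbf 1\},\qquad G^{t+1}=\bigcap_{i=1}^{N_1}\operatorname{conv}\big(G^t\setminus\{0<u_i<1\}\big).$$

We describe convex combinations by finite nonnegative measures and their barycenters. The unit mass at $p$ is written $[p]$.

A *restriction* $\sigma$ fixes some of the $b_k$ to 1 and some of the integer $u_i$ to 0 or 1. To define a measure $\omega_\sigma$, choose the free integer variables uniformly at random and assign the probability of each outcome as follows.

- If $b\ne\mathbf 1$ and the outcome extends to a feasible point, assign it to the pre-image of that point.
- If $b=\mathbf 1$ and $\sigma$ fixes no $u_i$, assign it to the pre-image of $(\mathbf 1,u^*)$.
- Otherwise discard it.

Thus $\omega_\sigma$ has mass at most one and is supported on mixed-integer points that satisfy $\sigma$. If $\sigma'$ extends $\sigma$ by one variable, then $\omega_{\sigma'}\le2\omega_\sigma$.

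The next lemma uses feasible points to protect a fractional one, in the spirit of the example of Cook, Kannan and Schrijver [7].

**Lemma 3.2.** *Let $0\le t\le r$, let $\sigma$ fix at most $r-t$ variables, and let $p\in G^t$ satisfy $\sigma$. Then the barycenter of $[p]+(33^t-1)\omega_\sigma$ belongs to $\mathcal S^t(Q)$.*

*Proof.* The case $t=0$ is trivial. Let $t\ge1$, put $K=\mathcal S^{t-1}(Q)$ and $\theta=33^{t-1}-1$, and take a split set $S=\{0<h<1\}$. We decompose the measure, keeping its mass and barycenter, into pieces with barycenters in $K\setminus S$. Any unused part of $(33^t-1)\omega_\sigma$ is harmless, as its atoms lie in $K\setminus S$. Call a free variable *active* if its coefficient in $h$ is nonzero.

*Case 1: at most one variable is active.* If none is, use the piece $[p]+\theta\omega_\sigma$. If $b_k$ is active, use $[p]+\theta\omega_{\sigma'}$, where $\sigma'$ also fixes $b_k=1$.

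If $u_i$ is active, write $p$ as a convex combination of at most two points $p'\in G^{t-1}$ with $u_i\in\{0,1\}$. These points satisfy $\sigma$. Use the same combination of the pieces $[p']+\theta\omega_{\sigma'}$, where $\sigma'$ also fixes $u_i$ to its value at $p'$.

By induction each piece has its barycenter in $K$, and $h$ is an integer there. The pieces use at most $2\theta\omega_\sigma$ in total.

*Case 2: $t=1$ and at most one of the $u_i$ is active.* Here $p$ is a convex combination of points of $G^0\subseteq K$ that satisfy $\sigma$ and have all active variables integral. At these points $h$ is an integer.

*Case 3: neither case applies.* We claim that $\omega_\sigma$ gives mass at least $1/16$ to the set where $h\notin\{0,1\}$. As two active variables run through their four settings, $h$ varies by at least 2. So at least one setting has $h\notin\{0,1\}$.

Suppose that we can choose two active variables and a further free variable $b_k$. Then the event that $b_k=0$ and $h\notin\{0,1\}$ has probability at least $1/8$. At most $2^r\cdot 2^{-r-4}=1/16$ of this is discarded, and the claim holds.

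Suppose that no such choice exists. At least $t$ of the $b_k$ are free. Hence at most one $u_i$ is active, and so $t\ge2$. It follows that no $u_i$ is active and that exactly two of the $b_k$ are free, both of them active. Then $\sigma$ fixes no $u_i$. Each of the four settings of the two variables therefore has mass at least $\frac14\cdot\frac{15}{16}$, and the claim holds again.

Consequently one of the sets $\{h\ge2\}$ and $\{h\le-1\}$ has mass at least $1/32$. The measure $[p]+\theta\omega_\sigma$ has mass at most $33^{t-1}$, and its barycenter is in $K$ by induction. If this barycenter is outside $S$, we are done. Otherwise add $32\cdot33^{t-1}$ times the restriction of $\omega_\sigma$ to the set just found. The added mass is at least the original mass, so the barycenter leaves $S$ and stays in $K$. Finally, $\theta+32\cdot33^{t-1}=33^t-1$. □

### 3.3 The rank of small formulations

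Let $E$ be the edge set of the complete graph on an even number $m$ of nodes. Put $J=E\cup\{0\}$ and
$$R=\{z\in[0,1]^J: z_0=1,\ z(\delta(v))=1\text{ for every node }v\}.$$
For an odd node set $U$, let $\ell_U(z)=z(\delta(U))-z_0$. We use two known results.

- Edmonds [10] showed that the Chvátal–Gomory cuts $\ell_U\ge0$ describe the integer hull $R_I$. So $R$ has split rank at most one.
- Braun and Pokutta [5], extending [19], showed that there is $c_0>0$ such that the following holds for large $m$. If $R_I\subseteq K\subseteq R$ and $\ell_U\ge-1/2$ on $K$ for all odd $U$, then every extended formulation of $K$ has at least $2^{c_0m}$ inequalities.

Combining these with Lemmas 3.1 and 3.2 gives our first main result.

**Theorem 3.3.** *There is $c>0$ such that the following holds for all large even $m$. In each case below there is an explicit polytope $P\subseteq[0,1]^N$ of encoding length $m^{O(1)}$ such that linear optimization over $P^{IP}$ takes polynomial time. Moreover, $P$ and all its extended LP formulations $Q$ with at most $2^{cm}$ inequalities have split rank exactly $r+1$. The coefficients of $Q$ may be real.*

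*(a) For $1\le r\le\log m$, all variables of $P$ are binary. For each such $Q$, some objective in $\{0,\pm1\}^N$ has a gap of at least $\sqrt N$ between its minima over $\mathcal S^r(Q)$ and $P^{IP}$.*

*(b) For $1\le r\le cm/\log m$, the set is mixed-integer, and the same holds with a gap of at least $33^{-r}/2$.*

*Proof.* (a) Let $\kappa=4\cdot33^r|J|$. Take binary variables $u_{ji},u'_{ji}$ for $j\in J$ and $1\le i\le\kappa^3$, and define the linear map
$$w_j=\kappa^{-3}\sum_i(u_{ji}-u'_{ji}),\qquad j\in J.$$
Let $A$ be the copy of $R$ given by $u'=0$ and $u_{ji}=z_j$ for all $i$ and $j$, with $z\in R$. Let $B$ be the part of the cube where $|\sum_i(u_{ji}-u'_{ji})|\le\kappa^2$ for all $j$. It is integral by total unimodularity.

Put $P=P(A,B)$. Optimizing over $P^{IP}$ reduces to a perfect matching problem and a linear program. Lemma 3.1 bounds the split rank by $r+1$. By Hoeffding's inequality, $B$ misses at most a fraction $2|J|e^{-\kappa}\le2^{-r-4}$ of the binary vectors, so Lemma 3.2 applies.

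Let $Q$ have $s\le2^{cm}$ inequalities. Intersect it with the orthogonal complement of its lineality space, and bound the sum of its slacks by a large constant. This makes $Q$ bounded, keeps its projection, and can only shrink its closures.

Balas's formulation for unions of polytopes [2] shows that $G^r$ has an extended formulation with at most $(4N_1)^r(s+1)$ inequalities. For $c=c_0/5$ and large $m$, this is less than $2^{c_0m}$. As $R_I\subseteq w(G^r)\subseteq R$, there are $p\in G^r$ and an odd set $U$ with $\ell_U(w(p))<-1/2$.

Let $u^*$ correspond to a perfect matching with exactly one edge in $\delta(U)$. The integral of $\ell_U(w)$ against $\omega_\emptyset$ is zero, because this function vanishes at $u^*$ and changes sign when $u$ and $u'$ are exchanged. Lemma 3.2 therefore gives a point of $\mathcal S^r(Q)$ with
$$\ell_U(w)\le-33^{-r}/2.$$
On $P^{IP}$ we have $\ell_U(w)\ge-|J|/\kappa=-33^{-r}/4$. The objective $\kappa^3\ell_U(w)$ has coefficients in $\{0,\pm1\}$ and gap at least $\kappa^2|J|$. This is at least $\sqrt N$, since $N=r+2\kappa^3|J|$.

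(b) Take binary variables $z$ and continuous variables $w$, both indexed by $J$. Let $A=\{(z,w):w=z\in R\}$ and $B=[0,1]^J\times\{0\}$. Now $4N_1\le m^3$, so again $(4N_1)^r(s+1)<2^{c_0m}$. The argument above gives a point of $\mathcal S^r(Q)$ with $\ell_U(w)\le-33^{-r}/2$, whereas $\ell_U(w)\ge0$ on $P^{IP}$. □

## 4 Sets that require enumeration

In this section $d$ is a large integer and $1\le n\le d$. We put $L=4d+1$ and $D=2d$.

### 4.1 A family of hypergraph matching problems

For a digit string $\beta\in\{0,1\}^L$ with $\beta_L=1$, let
$$q(\beta)=\sum_{l=1}^L\beta_l(-2)^{l-1}.$$
These numbers are distinct modulo $2^{L-1}$ and lie between $(2^{L-1}+2)/3$ and $(2^{L+1}-1)/3$. Hence they run through that range exactly once. In particular $q(\beta)\ge2^{L-1}/3$, and every integer in $(2^{4d-1},2^{4d}]$ occurs.

The vertex set $V$ is a disjoint union of classes: $C_0$ of size $LD$, the classes $C_1,\dots,C_{L-1}$ of size $3D$, and the classes $C'_1,\dots,C'_L$ of size $D$. For each $l\le L$ and $\epsilon\in\{0,1\}$ there are two *types* of edges.

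- The main type $(l,\epsilon)$ takes $\epsilon$ vertices from $C_0$, one from $C_{l-1}$ if $l\ge2$, and two from $C_l$ if $l<L$.
- The filler type $(l,\epsilon)'$ takes $1-\epsilon$ vertices from $C_0$ and one from $C'_l$.

An *edge* is a type together with an ordered tuple of distinct vertices from the listed classes, in the listed order. Let $\Sigma$ be the set of edges, and let $h(e)$ be the first vertex of $e$. Write $m_{C\tau}$ for the number of vertices that type $\tau$ takes from class $C$.

The string $\beta$ *allows* the types with $\epsilon=\beta_l$. For every class,
$$|C|=D\sum_{\tau\text{ allowed}}m_{C\tau}. \tag{2}$$
So $V$ can be partitioned into $D$ edges of each allowed type. Let $Z_\beta\subseteq\Sigma^V$ be the set of labelings that give each vertex its edge in such a partition. For $z\in\Sigma^V$, let $N_\tau(z)$ count the edges $e$ of type $\tau$ with $z_{h(e)}=e$.

Modulo $q(\beta)$, the counting equations have a second solution, and small sets of vertices cannot rule it out. For $\nu,\psi:\Sigma^V\to\mathbb F_q$, write $\nu(\psi)=\sum_z\nu(z)\psi(z)$.

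**Lemma 4.1.** *If $q=q(\beta)$ is prime, there is $\nu:\Sigma^V\to\mathbb F_q$ such that:*

*(i) $\nu(\psi)=0$ whenever $\psi$ depends on at most $D$ coordinates and vanishes on $Z_\beta$;*

*(ii) $\nu(1)=1$ and $\nu(N_{(1,\beta_1)})=D+1$.*

*Proof.* See the appendix. □

### 4.2 The mixed-integer set

Let $k=|\Sigma|$, let $p$ be the least prime with $p\ge d^2|V|k$, and let $\mathbb A=\mathbb F_p^2$. We make a copy $(i,\alpha)$ of each vertex $i$ for every $\alpha\in\mathbb A$.

The polytope $P$ has binary variables $x_1,\dots,x_n$. It has nonnegative continuous variables $y_{i\alpha}(e)$ and, for $i\ne j$, variables $y_{i\alpha,j\alpha'}(e,e')=y_{j\alpha',i\alpha}(e',e)$, subject to
$$\sum_{e\in\Sigma}y_{i\alpha}(e)=1,\qquad\sum_{e'\in\Sigma}y_{i\alpha,j\alpha'}(e,e')=y_{i\alpha}(e).$$
It also has a continuous variable for each product $x_l\,y_{i\alpha}(e)$, with the four McCormick inequalities that make the product exact for binary $x_l$. Thus $P$ has size $d^{O(1)}$ and coefficients in $\{0,\pm1\}$.

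Our inequalities are indexed by $u\in\{0,1\}^{4d-n}$ and a *pointer* $a\in\mathbb A^V$. Put $\beta=(x,u,1)$, and abbreviate $y_i=y_{ia_i}$ and $y_{ij}=y_{ia_i,ja_j}$. Define
$$N_\tau=\sum_{e\text{ of type }\tau}y_{h(e)}(e),\qquad Y_1=\sum_i\sum_{e\not\ni i}y_i(e),\qquad Y_2=\sum_e\ \sum_{i,j\in e,\ i\ne j}\ \sum_{e'\ne e}y_{ij}(e,e'),$$
$$Y_3=\sum_{l=1}^L\Big(\beta_l\big(N_{(l,0)}+N_{(l,0)'}\big)+(1-\beta_l)\big(N_{(l,1)}+N_{(l,1)'}\big)\Big),$$
$$\ell_{u,a}=3(Y_1+Y_2+4Y_3)+N_{(1,0)}+N_{(1,1)}-D.$$
Using the product variables, $\ell_{u,a}$ is affine. Its coefficients on the variables are integers of absolute value at most 13.

A *table* $\rho\in\Sigma^{V\times\mathbb A}$ labels every copy of every vertex. Together with $x$, it defines a 0-1 point of $P^{IP}$. Write $\rho(a)=(\rho(i,a_i))_{i\in V}$. The value of $\ell_{u,a}$ at this point is $\varphi_\beta(\rho(a))$, for an integer-valued function $\varphi_\beta$ on $\Sigma^V$ that vanishes on $Z_\beta$.

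On labelings, $Y_1$, $Y_2$, $Y_3$ and $N_{(1,1-\beta_1)}$ are sums of functions of at most two coordinates, each vanishing on $Z_\beta$. So when $q(\beta)$ is prime, Lemma 4.1 gives
$$\nu(\varphi_\beta)=1. \tag{3}$$

**Lemma 4.2.** *Every inequality $\ell_{u,a}\ge0$ is valid for $P^{IP}$.*

*Proof.* Fix a point of $P^{IP}$. For distinct $i,j\in e$,
$$|y_i(e)-y_j(e)|\le\sum_{e'\ne e}\big(y_{ij}(e,e')+y_{ji}(e,e')\big).$$
Moreover $|C|=\sum_{i\in C}\sum_ey_i(e)$ and $\sum_\tau m_{C\tau}N_\tau=\sum_{i\in C}\sum_{e\ni i}y_{h(e)}(e)$. Hence
$$\sum_C\Big|\sum_\tau m_{C\tau}N_\tau-|C|\Big|\le Y_1+Y_2.$$
Let $\varepsilon(C)=\sum_{\tau\text{ allowed}}m_{C\tau}(N_\tau-D)$. Edges have at most four vertices, so (2) gives $\sum_C|\varepsilon(C)|\le Y_1+Y_2+4Y_3$.

Put $\zeta_l=N_{(l,\beta_l)}-D$. Then
$$\zeta_{l+1}=-2\zeta_l+\varepsilon(C_l),\qquad\varepsilon(C_0)=\sum_l\beta_l\zeta_l+\sum_l(1-\beta_l)\varepsilon(C'_l).$$
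Eliminating $\zeta_2,\dots,\zeta_L$ expresses $q(\beta)\zeta_1$ as a combination of the $\varepsilon(C)$, with coefficients of absolute value at most $2^{L-1}$. Therefore $|\zeta_1|\le3(Y_1+Y_2+4Y_3)$. Since $N_{(1,0)}+N_{(1,1)}-D\ge\zeta_1$, the claim follows. □

### 4.3 Denominators in nonnegative factorizations

Fix $\beta$ and write $Z=Z_\beta$. For $I\subseteq V$, let $Z_I$ be the set of restrictions of members of $Z$ to $I$. Call a function $f$ on tables *tight for* a pointer $a$ if $f(\rho)=0$ whenever $\rho(a)\in Z$.

The next lemma says that a tight function can be nonzero only for a local reason. Its proof follows the decomposition into spread families used in [12, 16].

**Lemma 4.3.** *Let $f_1,\dots,f_s$ be functions on tables, with $s\le8^d$. One can discard at most $1/8$ of the pointers and $1/8$ of the tables so that the following holds. If $f_j$ is tight for a remaining pointer $a$, there is $I\subseteq V$ with $|I|\le d$ such that every remaining table $\rho$ with $f_j(\rho)\ne0$ has $\rho(a)_I\notin Z_I$.*

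*Proof.* See the appendix. □

We can now show that the prime $q(\beta)$ cannot be avoided.

**Lemma 4.4.** *Let $q=q(\beta)$ be prime and $s\le8^d$. Suppose that*
$$\varphi_\beta(\rho(a))=\sum_{j=1}^s\mu_j(a)f_j(\rho)\quad\text{for all }a,\rho, \tag{4}$$
*where all $\mu_j(a)$ and $f_j(\rho)$ are nonnegative rationals. Then $q$ divides a denominator of the vector $\mu(a)$ for more than $1/8$ of the pointers, or a denominator of the vector $f(\rho)$ for more than $1/8$ of the tables.*

*Proof.* Suppose not. Call a pointer or table *good* if it remains in Lemma 4.3 and its denominators are prime to $q$. At least $3/4$ of each are good, and for good pairs we can read (4) in $\mathbb F_q$. By nonnegativity, $\mu_j(a)\ne0$ implies that $f_j$ is tight for $a$.

*Step 1: a square submatrix.* Identify $\Sigma$ with the group $\mathbb Z_k$. For $\alpha\in\mathbb A$ and $\sigma\in\{1,\dots,k-1\}$, consider the line $\alpha+\mathbb F_p\cdot(1,\sigma)$. Put $\gamma(\alpha,\alpha')=\sigma$ if $\alpha'\ne\alpha$ lies on this line, and put $\gamma(\alpha,\alpha')=0$ if there is no such $\sigma$.

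Given a table $\rho^0$, define for each $c\in\mathbb A^V$ the table
$$\rho_c(i,\alpha)=\rho^0(i,\alpha)+\gamma(\alpha,c_i).$$
If $\rho^0$ is uniformly random, then so is each $\rho_c$. We may therefore fix $\rho^0$ so that at least $3/4$ of the $\rho_c$ are good. The set
$$\Gamma=\{a\in\mathbb A^V: a\text{ and }\rho_a\text{ are good}\}$$
then has at least $|\mathbb A^V|/2$ elements.

*Step 2: subspaces of small dimension.* Let $\mathbf l_{\alpha,\sigma}\in\mathbb F_q^{\mathbb A}$ be the indicator vector of the line above, and let $\mathbf l_{\alpha,0}=0$. With $\mathbf e_\alpha$ a unit vector, $\mathbf e_\alpha-\mathbf l_{\alpha,\sigma}$ is supported on $\{\alpha':\gamma(\alpha,\alpha')=\sigma\}$. The span $U$ of all the vectors $\mathbf l_{\alpha,\sigma}$ has dimension at most $kp$.

Identify $\mathbb F_q^{\mathbb A^V}$ with $\bigotimes_{i\in V}\mathbb F_q^{\mathbb A}$. Let $U^{(t)}$ be the span of the tensor products with at least $t$ factors in $U$. Then
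$$\dim U^{(t)}\le\binom{|V|}{t}(k/p)^t\,|\mathbb A^V|\le8^{-t}|\mathbb A^V|. \tag{5}$$

*Step 3: test vectors.* For $a\in\Gamma$ and $\psi:\Sigma^V\to\mathbb F_q$, define
$$W_a[\psi]=\sum_{z\in\Sigma^V}\nu(z)\psi(z)\bigotimes_{i\in V}\big(\mathbf e_{a_i}-\mathbf l_{a_i,\,z_i-\rho^0(i,a_i)}\big).$$
The term indexed by $z$ is supported on those $c$ with $\rho_c(a)=z$. Hence
$$W_a[\psi](c)=\psi(\rho_c(a))\,W_a[1](c). \tag{6}$$

Now expand the tensor products, and group the terms by the set $K$ of factors taken from $U$ and by $\eta=z_K$. The group $(K,\eta)$ equals $\pm\nu(\psi\cdot1_{z_K=\eta})$ times a vector of $U^{(|K|)}$. The group with $K=\emptyset$ is $\nu(\psi)\mathbf e_a$. So by (3),
$$W_a[\varphi_\beta]\in\mathbf e_a+U^{(1)}. \tag{7}$$
For $|I|\le d$, let $\chi_I$ be the indicator of $z_I\notin Z_I$. When $\psi=\chi_I$, Lemma 4.1(i) shows that all groups with $|K|\le d$ vanish. Therefore
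$$W_a[\chi_I]\in U^{(d+1)}. \tag{8}$$

*Step 4: counting dimensions.* Fix $a\in\Gamma$. For each $j$ with $\mu_j(a)\ne0$, take the set $I_j$ given by Lemma 4.3. For $c\in\Gamma$ we have $f_j(\rho_c)=f_j(\rho_c)\chi_{I_j}(\rho_c(a))$. Thus (4) and (6) give
$$W_a[\varphi_\beta](c)=\sum_{j:\,\mu_j(a)\ne0}\mu_j(a)\,f_j(\rho_c)\,W_a[\chi_{I_j}](c),\qquad c\in\Gamma.$$
Restrict all vectors to the coordinates in $\Gamma$. By (7) and (8), the unit vector $\mathbf e_a$ lies in
$$U^{(1)}+\sum_{j=1}^sf_j\cdot U^{(d+1)},$$
where $f_j$ multiplies coordinate $c$ by $f_j(\rho_c)$. This space does not depend on $a$. So (5) yields
$$|\Gamma|\le\big(8^{-1}+8^d\cdot8^{-d-1}\big)|\mathbb A^V|=|\mathbb A^V|/4,$$
which contradicts Step 1. □

### 4.4 The length of proofs

Combining Lemmas 2.2 and 4.4 gives our second main result.

**Theorem 4.5.** *Let $d$ be large, let $n\le d$, and let $P$ be the polytope of Section 4.2. Let $Q$ be a formulation of $P^{IP}$ with integer data, $\langle Q\rangle\le4^d$, and multiplicity at most $2^d$. Then for one of the valid inequalities $\ell_{u,a}\ge0$, every proof from $Q$ has a denominator $\Delta$ with*
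$$\log\Delta\ge2^n/16.$$

*Proof.* Let $\Delta(u,a)$ be the least denominator of a proof of $\ell_{u,a}\ge0$, and let $S=\max_{u,a}\log\Delta(u,a)$.

For each $x$ and each table $\rho$, lift the corresponding 0-1 point to $Q$ as follows. First choose a feasible integral $\xi$. The feasible values of $v$ then form a nonempty polyhedron with integer data. By Cramer's rule, it contains a point with a common denominator $\delta(x,\rho)$ that is either 1 or the absolute value of a subdeterminant of $Q$. Hence $\log\delta(x,\rho)\le4^d$.

Let $q\in(2^{4d-1},2^{4d}]$ be prime, and let $(x,u)$ be the unique pair with $q(x,u,1)=q$. Put $f_0=1$. For each fiber $F$ over $x$ and each $0\le j\le s$, define a function on tables. Its value at $\rho$ is the value of $f_j$ at the lift of $(x,\rho)$ if that lift lies in $F$, and zero otherwise. There are at most $8^d$ such functions, and their denominators at $\rho$ divide $\delta(x,\rho)$.

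Applying Lemma 2.2 to each of these fibers gives a factorization (4) whose multipliers lie in $\mathbb Z[1/\Delta(u,a)]$. By Lemma 4.4,
$$\Pr_a\big[q\text{ divides }\Delta(u,a)\big]+\Pr_\rho\big[q\text{ divides }\delta(x,\rho)\big]>1/8.$$
Multiply by $\log q$ and sum over all these primes. The logarithms of the distinct primes dividing a positive integer add up to at most its logarithm. Therefore
$$\frac18\sum_q\log q\ \le\ \sum_u\mathbb E_a\log\Delta(u,a)+\sum_x\mathbb E_\rho\log\delta(x,\rho)\ \le\ 2^{4d-n}S+2^{3d}.$$
By the prime number theorem, $\sum_q\log q\ge0.6\cdot2^{4d}$ for large $d$. Hence $S\ge(0.075-2^{-d})2^n\ge2^n/16$. □

Enumerating $x$ in the original formulation gives a proof with $2^nd^{O(1)}$ bits. So for $d=n$ the theorem is tight up to a polynomial factor. Taking $d$ to be a power of $n$ allows the auxiliary binary variables to far outnumber the original ones. The theorem also bounds the number of steps.

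**Corollary 4.6.** *Let $Q$ and $\ell_{u,a}$ be as in Theorem 4.5.*

*(a) Suppose that a branch-and-cut tree proves $\ell_{u,a}\ge0$, and that each constraint, cut and disjunctive inequality has integer data written densely in at most $\Lambda$ bits. Then the number of leaves plus the total number of terms in the disjunctions of the cuts is at least $2^n/(16\Lambda^2)$.*

*(b) If $Q$ has no auxiliary integer variables, then a branch-and-bound tree proving $\ell_{u,a}\ge0$ has at least $2^n/(16\langle Q\rangle)$ leaves, whatever the coefficients of its disjunctions.*

*Proof.* (a) Choose basic dual solutions. Each has as common denominator a subdeterminant of order at most $\Lambda$, which is at most $2^{\Lambda^2}$.

(b) Let $\mu$ be the multiplier vector of a leaf. Every fiber in the leaf contains a point with $\ell_{u,a}=0$, and all $f_j$ with $\mu_j>0$ vanish there. Replace $\mu$ by a basic nonnegative vector, with no larger support, that gives the same coefficients on the continuous variables. Evaluating at these points shows that Definition 2.1(ii) still holds. The new vector has a common denominator of at most $2^{\langle Q\rangle}$. □

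## 5 Concluding remarks

The exponential size allowed in the construction of [4] cannot be avoided in general. This remains true for polynomially solvable sets, and when the aim is only to save one round.

Theorem 3.3 needs the auxiliary variables to be continuous. For our sets, a single binary variable that switches between $A$ and $B$ reduces the rank to at most two. We do not know whether an exponential gap between consecutive ranks persists for every $r$ when arbitrary integer variables may be added.

Theorem 4.5 concerns exact derivations from the constraints. It does not cover methods that stop at a positive gap and round the bound, or that derive cuts from an objective cutoff. Nor does it bound the number of cuts when their coefficients may be exponentially long. Removing these restrictions seems to need an obstruction that is not arithmetic.

## References

[1] Y. Alekseev. A lower bound for polynomial calculus with extension rule. In *Proc. of CCC*, 2021.

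[2] E. Balas. Disjunctive programming and a hierarchy of relaxations for discrete optimization problems. *SIAM J. Algebraic Discrete Methods*, 6:466–486, 1985.

[3] A. Basu, M. Conforti, M. Di Summa, and H. Jiang. Complexity of branch-and-bound and cutting planes in mixed-integer optimization. *Math. Program.*, 198, 2023.

[4] M. Bodur, S. Dash, and O. Günlük. Cutting planes from extended LP formulations. *Math. Program.*, 161, 2017.

[5] G. Braun and S. Pokutta. The matching problem has no fully polynomial size linear programming relaxation schemes. *IEEE Trans. Inform. Theory*, 61, 2015.

[6] A. Cevallos, S. Weltge, and R. Zenklusen. Lifting linear extension complexity bounds to the mixed-integer setting. In *Proc. of SODA*, 2018.

[7] W. Cook, R. Kannan, and A. Schrijver. Chvátal closures for mixed integer programming problems. *Math. Program.*, 47:155–174, 1990.

[8] D. Dadush and S. Tiwari. On the complexity of branching proofs. In *Proc. of CCC*, 2020.

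[9] S. Dash. On the complexity of cutting-plane proofs using split cuts. *Oper. Res. Lett.*, 38, 2010.

[10] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Nat. Bur. Standards*, 69B:125–130, 1965.

[11] S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM*, 62, 2015.

[12] A. Garg, M. Göös, P. Kamath, and D. Sokolov. Monotone circuit lower bounds from resolution. In *Proc. of STOC*, 2018.

[13] M. Gläser and M.E. Pfetsch. Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. In *Proc. of SODA*, 2024.

[14] D. Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. *Comput. Complexity*, 10:139–154, 2001.

[15] S. Janson, T. Łuczak, and A. Ruciński. *Random Graphs*. Wiley, 2000.

[16] S. Lovett, R. Meka, I. Mertz, T. Pitassi, and J. Zhang. Lifting with sunflowers. In *Proc. of ITCS*, 2022.

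[17] T. Pitassi and R. Robere. Lifting Nullstellensatz to monotone span programs over any field. In *Proc. of STOC*, 2018.

[18] P. Pudlák. Lower bounds for resolution and cutting plane proofs and monotone computations. *J. Symbolic Logic*, 62:981–998, 1997.

[19] T. Rothvoss. The matching polytope has exponential extension complexity. *J. ACM*, 64, 2017.

[20] J. Schade, M. Sinha, and S. Weltge. Lower bounds on the complexity of mixed-integer programs for stable set and knapsack. arXiv:2308.16711, 2023.

[21] K. Sheshadri. Exponential lower bounds for DAG-like Lovász–Schrijver proofs with squares. arXiv:2607.23471, 2026.

## Appendix

### 1. Proof of Lemma 4.1

We use falling-factorial weights of the kind that Grigoriev [14] used for the knapsack problem, but over $\mathbb F_q$. All types and edges below are allowed by $\beta$.

Put $N^*_\tau=D+(-2)^{l-1}$ for the main type with index $l$, and $N^*_\tau=D$ for filler types. Then
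$$\sum_\tau m_{C\tau}N^*_\tau\equiv|C|\pmod q \tag{9}$$
for every class. Indeed, the two sides differ by $q(\beta)$ for $C_0$ and are equal for the other classes.

Let $F$ be a set of disjoint edges, with $n_\tau$ edges of type $\tau$, that covers $c_C$ vertices of class $C$. Write $(t)_j=t(t-1)\cdots(t-j+1)$ and define
$$\operatorname{wt}(F)=\prod_\tau(N^*_\tau)_{n_\tau}\Big/\prod_C(|C|)_{c_C}\ \in\mathbb F_q.$$
The denominator is nonzero because $q>|V|$.

Suppose that $|F|<D$, and let $i$ be an uncovered vertex, in class $C^*$. Put $r_C=|C|-c_C$. There are $\prod_C(r_C)_{m_{C\tau}}$ edges of type $\tau$ disjoint from $F$, and this number is positive by (2). A fraction $m_{C^*\tau}/r_{C^*}$ of them contain $i$. Adding one of them multiplies the weight by $(N^*_\tau-n_\tau)/\prod_C(r_C)_{m_{C\tau}}$. So (9) gives
$$\sum_{e\ni i,\ e\text{ disjoint from }F}\operatorname{wt}(F\cup\{e\})=\operatorname{wt}(F)\sum_\tau\frac{m_{C^*\tau}(N^*_\tau-n_\tau)}{r_{C^*}}=\operatorname{wt}(F). \tag{10}$$

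For $|I|\le D$, call $\eta\in\Sigma^I$ *consistent* if each $\eta_i$ is an allowed edge containing $i$, and any two of these edges are equal or disjoint. A consistent $\eta$ uses at most $D$ edges of each type. By (2), it extends to a member of $Z_\beta$. Put $\nu_I(\eta)=\operatorname{wt}(\{\eta_i:i\in I\})$ for consistent $\eta$, and $\nu_I(\eta)=0$ otherwise.

If $|I|<D$ and $i\notin I$, then $\nu_I$ is the marginal of $\nu_{I\cup\{i\}}$. This is clear at inconsistent $\eta$. If an edge of a consistent $\eta$ covers $i$, there is exactly one consistent extension, and it has the same weight. Otherwise (10) applies.

Fix a label $e_0$. The functions $1_{z_K=\eta}$, with $K\subseteq V$ and all $\eta_i\ne e_0$, form a basis of the functions on $\Sigma^V$. Those with $K\subseteq I$ form a basis of the functions of $z_I$. Define a linear functional $\nu$ by giving such a basis function the value $\nu_K(\eta)$ if $|K|\le D$, and zero otherwise. By the marginal property, $\nu$ agrees with $\nu_I$ on all functions of $z_I$ whenever $|I|\le D$. Since $\nu_I$ is supported on restrictions of members of $Z_\beta$, this proves (i).

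For (ii), we have $\nu(1)=\operatorname{wt}(\emptyset)=1$. The weight of a single edge of type $\tau$ is $N^*_\tau$ divided by the number of such edges. Hence $\nu(N_\tau)=N^*_\tau$, which equals $D+1$ for $\tau=(1,\beta_1)$. □

### 2. Proof of Lemma 4.3

For each $j$, let $\mathcal A$ start as the set of pointers for which $f_j$ is tight. While $\mathcal A$ has density at least $p^{-d}$ in $\mathbb A^V$, choose a largest $I\subseteq V$ for which some $\alpha\in\mathbb A^I$ satisfies
$$|\mathcal B|\ge p^{-|I|}|\mathcal A|,\qquad\text{where }\mathcal B=\{a\in\mathcal A:a_I=\alpha\}.$$
Call $\mathcal B$ a *piece* with *core* $I$, and remove it from $\mathcal A$.

The density of $\mathcal B$ is at least $p^{-d-|I|}$ and at most $p^{-2|I|}$, so $|I|\le d$. By the maximality of $I$, prescribing the coordinates in a set $K$ disjoint from $I$ keeps at most a fraction $p^{-|K|}$ of $\mathcal B$. No pair $(I,\alpha)$ is used twice for the same $j$.

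Discard the pointers that are left over for any $j$. Their total density is at most $8^dp^{-d}\le1/8$.

For each piece $\mathcal B$ with core $I$, and each $\eta\in Z_I$, fix $z\in Z$ extending $\eta$. Discard the tables $\rho$ for which no $a'\in\mathcal B$ satisfies $\rho(a')_{V\setminus I}=z_{V\setminus I}$.

To bound their density, let $\rho$ be uniform, and let $X$ count the pointers $a'\in\mathcal B$ that satisfy this equation. The events $\rho(i,\alpha)=z_i$ are independent and have probability $1/k$. Janson's inequality [15, Theorem 2.14] gives
$$\Pr[X=0]\le\exp\big(-(\mathbb EX)^2/(2\bar\Delta)\big).$$
Here $\bar\Delta$ is the sum of the probabilities that both $a'$ and $a''$ are counted, over all ordered pairs in $\mathcal B$ that agree somewhere outside $I$, including equal pairs. Grouping the pairs by the set $K\subseteq V\setminus I$ on which they agree,
$$\frac{\bar\Delta}{(\mathbb EX)^2}\le\sum_{K\ne\emptyset}(k/p)^{|K|}\le(1+k/p)^{|V|}-1\le\frac2{d^2}.$$
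So $\Pr[X=0]\le e^{-d^2/4}$. The number of triples $(j,\mathcal B,\eta)$ is at most $8^d(1+|V|p^2k)^d=e^{O(d\log d)}$. For large $d$, we therefore discard at most $1/8$ of the tables.

Finally, let $f_j$ be tight for a remaining pointer $a$. Then $a$ lies in a piece $\mathcal B$ for $j$, with some core $I$. Suppose that a remaining table $\rho$ has $\eta=\rho(a)_I\in Z_I$, and let $z$ be the extension fixed above. Some $a'\in\mathcal B$ has $\rho(a')_{V\setminus I}=z_{V\setminus I}$. Since $a'_I=a_I$, we get $\rho(a')=z\in Z$. As $f_j$ is tight for $a'$, it follows that $f_j(\rho)=0$. □
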